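# A Second Moment Proof of Asymptotic Normality for Matching Estimators of Homothetically Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $R(v,z,w)=H[vG(z),w]$ and that a pilot estimator of $R$ has a kernel type expansion. Lewbel and Linton estimate $G$ by matching and $H$ by smoothing on the estimated index, and they state normal limits for both estimators. We give a short, self-contained proof. It conditions on the covariates and bounds remainders in mean, so it needs neither stochastic equicontinuity nor uniform bounds for U-statistics. The limit for $G$ holds under their assumptions, with the usual interiority and monotonicity conventions made explicit. The limit for $H$ holds under similar conventions once a bandwidth condition is corrected and two indicators in the variance are interchanged. Its bias has the stated order under additional smoothness. Examples show that the printed statement for $H$ fails without such corrections.

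*JEL Codes:* C14, C21, D24.

*Keywords:* Asymptotic Normality; Generated Regressor; Homothetic Function; Marginal Integration; Matching.

## 1 Introduction

Consider independent observations $X_i=(V_i,Z_i,W_i)$, $i=1,\ldots,n$, where $V_i$ is a scalar and $Z_i,W_i$ have dimensions $d_Z\ge1$ and $d_W\geq0$. A function $R$, for which a nonparametric estimator $\widehat R$ is available, is known to satisfy

$$R(v,z,w)=H_0[vG_0(z),w]\tag{1}$$

with $H_0$ and $G_0$ unknown. Homothetic production functions are the standard example. The main distributional result of Lewbel and Linton (2006, 2007), henceforth LL, is their Theorem 2. It gives normal limits for a matching estimator $\widehat G$ and a second stage estimator $\widehat H$, at rates that depend only on the dimensions of $G_0$ and $H_0$.

We give a simpler proof of that theorem. The estimators and rates are those of LL, the errors need only a moment of order greater than two, and the result for $\widehat G$ places no restriction on $d_Z$. We also obtain explicit biases and variance constants.

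The theorem cannot be proved exactly as printed in the April 2006 manuscript, which is the version we follow. We therefore prove it with the following changes.

- We list conditions on search sets, monotonicity, boundary points and the pilot estimator that LL leave implicit (Assumption D).
- For $\widehat H$, we correct the condition on the pilot bandwidth and interchange two indicators in the variance.
- We center $\widehat H$ at its exact smoothing bias. This bias has the printed form when the index density and the score function are smooth enough.

Section 5.1 explains each change.

The closest earlier argument is that of LL. They establish uniform consistency of the matches, verify stochastic equicontinuity in an extension of Pakes and Pollard (1989), and derive a uniform expansion with U-statistic and exponential bounds. Further U-statistic arguments handle the generated regressor. Our comparison is with the outline in their appendix, as we have not seen the working paper that contains the details. Jacho-Chávez, Lewbel, and Linton (2010) treat a related transformed additive model, and Kong, Linton, and Xia (2010) obtain limits for marginal integration from uniform Bahadur representations.

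Mammen, Rothe, and Schienle (2012) show that a generated covariate affects a smoother through a local average of the first stage error. The same effect appears below. Their theorem assumes exponential tails and an entropy bound, neither of which is assumed here.

Several of our ingredients are borrowed. The gain from averaging a pilot estimator is due to Linton and Nielsen (1995) and is central to LL. Comparing an approximate root with the root of a linearization is a device of Pakes and Pollard (1989). Lemma 2 is an elementary case of the projection method of Hoeffding (1948) and Powell, Stock, and Stoker (1989). Conditioning on the design is standard.

## 2 Informal Description of the Proof

Each match solves an equation in one scalar unknown. The signal in this equation is monotone, and the oscillation of the noise is controlled by the Cauchy–Schwarz inequality in that one variable. This gives a deterministic bound on the linearization error in terms of linear and quadratic forms in the regression errors.

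Given the covariates, the relevant moments of these forms are found by counting sample points in boxes. We never bound their suprema sharply. The matches are used only through averages, and the leading weights in those averages depend only on the covariates. It is therefore enough to expand $\widehat G$ in $L^1(\nu)$ for an arbitrary measure $\nu$ that depends only on the covariates.

One such expansion serves three purposes. A point mass gives the limit of $\widehat G(z)$, the empirical measure handles the normalization, and the empirical measure of the kernel window handles the generated regressor. The second stage also needs a crude bound on a maximum, to keep observations from moving far across the window.

## 3 Identification

Let $\Psi_X=\Psi_v\times\Psi_z\times\Psi_w$ be the support of $X$, and put $U_0(z,z')=G_0(z)/G_0(z')$. We state LL's condition for the fixed matching set that their estimator uses.

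**ASSUMPTION A.** *Equation (1) holds on $\Psi_X$, $H_0$ is invertible in its first argument, and $E G_0(Z)=1$. There are nonempty sets $A\subset\Psi_v\times\Psi_w$ and $\Psi_z^*\subset\Psi_z$ such that $G_0(z')\neq0$, $v\ne0$ and $U_0(z,z')v\in\Psi_v$ whenever $(v,w)\in A$, $z\in\Psi_z$ and $z'\in\Psi_z^*$.*

**THEOREM 1** (LL). *Under Assumption A, and for such $v,w,z,z'$, the only solution $U$ of $R(v,z,w)=R(Uv,z',w)$ is $U_0(z,z')$. Moreover $G_0(z)=U_0(z,z')/E\,U_0(Z,z')$ and $H_0(\gamma,w)=E[R(X)\mid VG_0(Z)=\gamma,W=w]$.*

PROOF. By invertibility the equation reduces to $vG_0(z)=UvG_0(z')$. The other claims follow from $E\,U_0(Z,z')=1/G_0(z')$ and from (1). ■

## 4 Estimation

Write $r=d_Z$, $q=d_W+1$, $d=r+q$, and $\operatorname{av}_i=n^{-1}\sum_{i=1}^n$.

### 4.1 Estimation of $G_0$

Let $\widehat R$ use bandwidth $b$ (LL's $b_G$). The match $\widehat U(z,z')\in\mathcal U$ minimizes the absolute value of

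$$\widehat m_1(U;z,z')=\operatorname{av}_i1_A(V_i,W_i)\,[\widehat R(V_i,z,W_i)-\widehat R(UV_i,z',W_i)]\tag{2}$$

over $\mathcal U$, to within $o_p(n^{-1/2})$. Let $\varpi$ be a density on $\Psi_z^*$, and put $\varpi_f=\varpi/f_Z$ and $\pi=f_{V,W}1_A$. Then

$$\widehat G(z)=\frac{\operatorname{av}_l\varpi_f(Z_l)\widehat U(z,Z_l)}{\operatorname{av}_i\operatorname{av}_l\varpi_f(Z_l)\widehat U(Z_i,Z_l)}.\tag{3}$$

### 4.2 Estimation of $H_0$

For $x=(v,z,w)$ let $C(x)=(vG_0(z),w)$, and put $C_i=C(X_i)$ and $\widehat C_i=(V_i\widehat G(Z_i),W_i)$. At the point of evaluation write $c=(\gamma,w)=(vG_0(z),w)$ and $\widehat c=(v\widehat G(z),w)$.

Let $K$ be the $q$-fold product of a kernel $k$, and let $K_h=h^{-q}K(\cdot/h)$, where $h$ is LL's $b_H$. Let $\widehat R_i$ estimate $R(X_i)$ with bandwidth $b_0$. The score $\psi$ is twice continuously differentiable, with $\psi(0)=0\ne\psi'(0)$. The estimator $\widehat H(\widehat c)\in\mathcal H$ minimizes the absolute value of

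$$\widehat m_3(H)=\operatorname{av}_iK_h(\widehat c-\widehat C_i)\,\psi(\widehat R_i-H)\tag{4}$$

over $\mathcal H$, to within $o_p(n^{-1/2})$.

## 5 Distribution Theory

A smooth function on a compact set means the restriction of a smooth function on a neighborhood of that set. Write $H_\gamma=\partial H_0/\partial\gamma$ and

$$\delta_G=n^{p/(2p+r)},\qquad\delta_H=\min\{n^{p/(2p+r)},\,n^{p/(2p+q)}\}.$$

Assumption B and conditions C1–C3 restate those of LL.

**ASSUMPTION B.**

B1. *The $X_i$ are i.i.d. with density $f_X$, the support $\Psi_X$ is compact, and $V_i\ge0$.*

B2. *$H_0$ and $G_0$ have $p$ continuous derivatives, and $|H_\gamma|$ and $|G_0|$ are bounded away from zero.*

B3. *$b=\lambda_Gn^{-1/(2p+r)}$ with $\lambda_G>0$, and $p>d_W+5/2$. With $s=b$, uniformly on $\Psi_X$,*

$$\widehat R(x)-R(x)=N_s(x)+s^p\beta_R(x)+o_p(s^p)+O_p\!\left(\frac{\log n}{ns^d}\right),\tag{5}$$

$$N_s(x)=\operatorname{av}_i\Lambda_s(x,X_i)u_i,\qquad\Lambda_s(x,y)=s^{-d}\sum_{j=1}^Ja_{nj}(x)K_j\!\left(\frac{x-y}{s}\right).$$

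*The pairs $(u_i,X_i)$ are i.i.d., $E(u_i\mid X_i)=0$, and $\sup_xE(|u_i|^\kappa\mid X_i=x)<\infty$ for some $\kappa>2$. The functions $\sigma^2(x)=\operatorname{var}(u_i\mid X_i=x)$ and $\beta_R$ are continuous. The $K_j$ are compactly supported $C^2$ product kernels. For constants $a_j$, not all zero, the nonrandom $a_{nj}$ converge uniformly, together with their first derivatives, to the $C^1$ functions $a_j/f_X$.*

B4. *$\pi$ and $\varpi$ are continuous on their supports, and $A$ has positive Lebesgue measure.*

By B3, $f_X$ is continuous and bounded away from zero on $\Psi_X$.

**ASSUMPTION C.**

C1. *The point $c$ is interior to the support of $C_i$, and the density of $C_i$ satisfies $f_C(c)>0$.*

C2. *The kernel $k$ is $C^2$ with compact support, $\int k=1$, and $\int t^jk(t)dt=0$ for $1\le j<p$.*

C3. *$h=\lambda_Hn^{-1/(2p+q)}$ with $\lambda_H>0$.*

C4. *$b_0=o(\min\{b,h\})$ and $\delta_H\log n=o(nb_0^d)$. If $\psi''$ is unbounded, then also $h^{-p}\log n=o(nb_0^d)$.*

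**ASSUMPTION D.**

D1. *$H_\gamma$ has one sign, and $\Psi_z^*$ is compact. The set $\mathcal U\subset(0,\infty)$ is a compact interval whose interior contains the values of $U_0$ on $\Psi_z\times\Psi_z^*$, and $Uv\in\Psi_v$ for $U\in\mathcal U$ and $(v,w)\in A$. The tolerance in the definition of $\widehat U$ is uniform in $(z,z')$.*

D2. *$\mathcal H$ is compact. The value $H_0(c)$ is interior to $\mathcal H$ and is the only zero there of $H\mapsto\psi(H_0(c)-H)$. The $\widehat R_i$ obey (5) with $s=b_0$. For almost every $z'\in\Psi_z$, the point $x_{z'}=(\gamma/G_0(z'),z',w)$ is not on the boundary of $\Psi_X$.*

To state the variances, let

$$K^*(t)=\sum_ja_j\int K_j(t_v,t,t_w)\,dt_vdt_w,\qquad\kappa_2=\lambda_G^{-r}\int (K^*)^2,\qquad\kappa_3=\lambda_H^{-q}\Big(\int K^*\Big)^2\int K^2.$$

With $D(z)=\int vH_\gamma(vG_0(z),w)\pi(v,w)\,dvdw$, put

$$\Omega_2(z)=\frac{\kappa_2}{D(z)^2}\int\frac{\pi^2(v,w)\sigma^2(v,z,w)}{f_X(v,z,w)}\,dvdw,$$

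$$\Omega_3=[vH_\gamma(c)]^2\,\Omega_2(z)\,1(r\ge q)+\frac{\kappa_3E[\sigma^2(X)\mid C=c]}{f_C(c)}\,1(r\le q).$$

To state the biases, let $B(U,z)=\int\beta_R(Uv,z,w)\pi(v,w)\,dvdw$, $\mu=\int\varpi/G_0$, and

$$\beta_1(z)=\frac1{D(z)}\left[B(1,z)-\int B(U_0(z,z'),z')\frac{\varpi(z')}{\mu G_0(z')}\,dz'\right],$$

$$\beta_2(z)=\beta_1(z)-G_0(z)E\beta_1(Z),\qquad\beta_{3G}=H_\gamma(c)\{v\beta_2(z)-E[V\beta_2(Z)\mid C=c]\}.$$

The function $\beta_2$ is bounded and continuous. The function $\beta_{3G}$ is bounded, and it is continuous at points satisfying C1 and D2. Finally, let $\theta_n$ be the zero nearest to $H_0(c)$ of the nonrandom function

$$M_n(\theta)=E[K_h(c-C_i)\,\psi(H_0(C_i)-\theta)].$$

The proof shows that it exists for large $n$.

**THEOREM 2.** *Let A, B and D1 hold, and let $z$ be interior to $\Psi_z$.*

(a) *Then*

$$\delta_G[\widehat G(z)-G_0(z)-b^p\beta_2(z)]\Longrightarrow N(0,\Omega_2(z)).$$

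(b) *If C and D2 also hold, then*

$$\delta_H[\widehat H(\widehat c)-\theta_n-b^p\beta_{3G}]\Longrightarrow N(0,\Omega_3).$$

(c) *If, in addition, $f_C$ is $C^p$ near $c$ and $\psi$ is $C^p$ near $0$, then*

$$\delta_H[\widehat H(\widehat c)-H_0(c)-b^p\beta_{3G}-h^p\beta_{3H}(c)]\Longrightarrow N(0,\Omega_3),$$

*where $\beta_{3H}$ is continuous near $c$ and is given by*

$$\beta_{3H}(c)=\frac{(-1)^p\int t^pk(t)dt}{p!\,\psi'(0)f_C(c)}\sum_{l=1}^q\partial_l^p\big[f_C(\cdot)\,\psi(H_0(\cdot)-H_0(c))\big](c).$$

### 5.1 Discussion

Parts (a) and (c) are the two conclusions of LL's theorem. The differences from their printed statement are as follows.

*The variance.* LL attach the two indicators in $\Omega_3$ to the opposite terms. The slower component must dominate, as their own discussion of efficiency says. We also write $\sigma^2(X)$ for their $\sigma^2(Z)$, and we absorb their factor $\psi'(0)^{-2}$ into $\kappa_3$.

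*The pilot bandwidth.* The printed condition is $n^{p+m}b_0^d/(\log n)^2\to\infty$, with $m=\min\{r,q\}$. The exponent was presumably meant to be $(p+m)/(2p+m)$, and with that exponent their condition implies all of our C4. As printed, it permits $nb_0^d\to0$.

The requirement $\delta_H\log n=o(nb_0^d)$ cannot be weakened. Take $\psi(x)=x$ and a pilot with zero remainder in (5). Add $\pm\min\{\log n/(nb_0^d),\delta_H^{-1}\}$ to all the $\widehat R_i$, using one independent random sign. Then (5) still holds, and the root of (4) moves by exactly this amount. If the requirement fails, the two estimators cannot have the same limit law under any nonrandom centering. The extra clause of C4 for unbounded $\psi''$ matters only when $r>q$, and we do not claim that it is necessary.

*The bias.* LL assume neither smoothness condition in (c), but neither can simply be omitted. Take $r=q=1$, $G_0\equiv1$, $H_0(\gamma)=\gamma$, and a kernel with $\int|t|^{5/2}k(t)dt\ne0$. Consider two cases:

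- $V$ is uniform and $\psi(x)=x+|x|^{5/2}$;
- $\psi(x)=x$ and $f_V(\gamma+x)=f_V(\gamma)+\operatorname{sgn}(x)|x|^{3/2}$ for small $x$.

Both are compatible with A–D, and in both $M_n(H_0(c))$ is a nonzero multiple of $h^{5/2}$ for large $n$. By (18) below, $|\theta_n-H_0(c)|\asymp h^{5/2}$. Since $p\geq3$, part (b) shows that no centering of the form in (c) works.

*Assumption D.* This collects the interiority and identification conditions customary for approximate roots. The sign condition is automatic for connected supports, and it keeps $D(z)$ away from zero. The last condition in D2 makes $f_C(c)$ and $E[\,\cdot\mid C=c]$ unambiguous. Some such conditions are needed, since for example $\mathcal U=\{1\}$ forces $\widehat G\equiv1$. We do not claim that these are the weakest possible.

## 6 Conclusions

Under Assumptions A–D, the limits of the sequential estimators follow from one expansion of $\widehat G$ in mean. Apart from variance calculations, the probabilistic tools are a binomial tail bound, Lyapunov's theorem, and, for $\widehat H$ only, Nemirovski's inequality. LL's simultaneous estimators lie outside their Theorem 2, and we have not treated them.

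## 7 Appendix

### 7.1 Preliminaries

Vectors carry the maximum norm. The symbol $\lesssim$ hides a constant that does not depend on $n$, the sample or the arguments, and $L$ is a large constant that may increase from line to line. Inequalities between random quantities hold on an event that has probability tending to one and does not depend on the arguments.

A quantity is *design-measurable* if it is a function of $X_1,\ldots,X_n$, and $E_X$ denotes expectation given these variables. We use Markov's inequality without comment to turn bounds on $E_X$ into $O_p$ bounds. For design-measurable $\alpha_j$, B3 gives

$$E_X(\operatorname{av}_j\alpha_ju_j)^2\lesssim n^{-1}\operatorname{av}_j\alpha_j^2.\tag{6}$$

It also gives

$$|\Lambda_s(x,y)|+s|\partial_v\Lambda_s(x,y)|\lesssim s^{-d}1(|x-y|\le Ls).\tag{7}$$

**LEMMA 1.** *Let $\eta_i\in\mathbb R^m$ be i.i.d. with bounded support and bounded density $f$. Let $s_1,\ldots,s_m\in(0,1]$ satisfy $n\prod s_l/\log n\to\infty$. Then, with probability tending to one, every box with sides at most $Ls_1,\ldots,Ls_m$ contains $\lesssim n\prod s_l$ of the points $\eta_1,\ldots,\eta_n$.*

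PROOF. Cover the support by $O(n)$ grid cells with sides $s_l$. Each cell count is binomial with mean at most $\bar m=\|f\|_\infty n\prod s_l$. By Chernoff's bound it exceeds $2\bar m$ with probability at most $e^{-\bar m/3}$. Sum over the cells, and note that each box meets boundedly many of them. ■

**LEMMA 2.** *For a nonrandom function $\ell$, put $\bar\ell(y)=E\ell(X_1,y)$. Then*

$$E\big[\operatorname{av}_j\operatorname{av}_i\ell(X_i,X_j)u_j-\operatorname{av}_j\bar\ell(X_j)u_j\big]^2\lesssim n^{-2}E\ell(X_2,X_1)^2+n^{-3}E\ell(X_1,X_1)^2.$$

PROOF. By (6), the left side is $\lesssim n^{-1}E(\operatorname{av}_i[\ell(X_i,X_1)-\bar\ell(X_1)])^2$. Given $X_1$, the terms with $i\ge2$ are independent and centered. Expand the square. ■

We also use Nemirovski's inequality (Dümbgen, van de Geer, Veraar, and Wellner 2010, Corollary 3.5 in the arXiv version). For independent, centered, square integrable vectors $\xi_j\in\mathbb R^N$,

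$$E\Big|\sum_j\xi_j\Big|^2\le8\log(2N)\sum_jE|\xi_j|^2.\tag{8}$$

### 7.2 Expansion of $\widehat G$

Since $p$ is an integer, $p\ge q+2\geq3$. Also $nb^r\asymp b^{-2p}$ and $nb^d\asymp b^{q-2p}$. Hence the remainder in (5), for $s=b$, and $n^{-1/2}$ are both $o_p(b^p)$. By D1 and $EG_0(Z)=1$, we have $G_0>0$. Define

$$S(U,z)=\operatorname{av}_i1_A(V_i,W_i)N_b(UV_i,z,W_i),\qquad Q(z)=\int_{\mathcal U}[\partial_US(U,z)]^2\,dU.$$

**PROPOSITION 1.** *Let A, B and D1 hold. For every sequence of design-measurable probability measures $\nu$ on $\Psi_z$,*

$$\int\Big|\widehat G-G_0-\frac{S(1,\cdot)}{D}-b^p\beta_2\Big|\,d\nu=o_p(b^p),\qquad\int(\widehat G-G_0)^2\,d\nu=O_p(b^{2p}).\tag{9}$$

*Moreover, $|\widehat G(z)-G_0(z)|\lesssim|S(1,z)|+O_p(b^{p-1})$ uniformly in $z$.*

PROOF. *Step 1: the noise.* Write $S(U,z)=\operatorname{av}_j\alpha_j(U,z)u_j$. By (7) and Lemma 1 applied to $(V_i,W_i)$,

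$$|\alpha_j(U,z)|+b|\partial_U\alpha_j(U,z)|\lesssim b^{-r}1(|Z_j-z|\le Lb).\tag{10}$$

Then (6) and Lemma 1 applied to $Z_i$ give, for all $U$ and $z$,

$$E_XS(U,z)^2\lesssim b^{2p},\qquad E_XQ(z)\lesssim b^{2p-2}.\tag{11}$$

Averaging over $z$ improves this. Let $g_l$ and $U_l\in\mathcal U$ be design-measurable, with $\sup_z\operatorname{av}_l|g_l|1(|Z_l-z|\le Lb)\lesssim b^r$. By Lemma 1 this covers bounded $g_l$. By (10), the coefficients $\operatorname{av}_lg_l\alpha_j(U_l,Z_l)$ are bounded, so

$$E_X[\operatorname{av}_lg_lS(U_l,Z_l)]^2\lesssim n^{-1}=o(b^{2p}).\tag{12}$$

*Step 2: one match.* Fix $(z,z')\in\Psi_z\times\Psi_z^*$, and write $U=U_0+t$ and $\widehat t=\widehat U-U_0$. By D1, the admissible $t$ form a bounded interval containing a fixed neighborhood of zero. Below, $\epsilon_n\geq0$ is an $o_p(1)$ variable that does not depend on $(t,z,z')$ and may be enlarged as needed. Put

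$$\begin{aligned}
Y&=S(1,z)-S(U_0,z')+b^p[B(1,z)-B(U_0,z')],\\
\phi(t)&=\operatorname{av}_i1_A(V_i,W_i)\big[H_0(V_iG_0(z)+tV_iG_0(z'),W_i)-H_0(V_iG_0(z),W_i)\big],\\
\Gamma&=G_0(z')D(z),\qquad\tau=\epsilon_nb^p+b^{-1/2}Q(z').
\end{aligned}$$

Sample averages of a bounded equicontinuous family, indexed by a compact set, converge uniformly. We apply this to the sample versions of $B$ and $D$. Since $H_\gamma$ has one sign and $E[V1_A(V,W)]>0$,

$$|\Gamma|\gtrsim1,\qquad|\phi(t)|\gtrsim|t|,\qquad|\phi(t)-\Gamma t|\lesssim\epsilon_n|t|+t^2.$$

By the Cauchy–Schwarz inequality,

$$|S(U_0+t,z')-S(U_0,z')|\le\sqrt{Q(z')|t|}\le b^{1/2}|t|+b^{-1/2}Q(z').$$

Also, $b^p|B(U_0+t,z')-B(U_0,z')|$ is $o(b^p)$ if $|t|\le b$, and is $\lesssim b^{p-1}|t|$ otherwise. Substituting (5) in (2) therefore gives

$$m(t):=\widehat m_1(U_0+t;z,z')=Y-\phi(t)+\xi(t),\qquad|\xi(t)|\le\epsilon_n|t|+\tau.\tag{13}$$

We claim that

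$$|\widehat t\,|\lesssim|Y|+\tau,\qquad|\widehat t-Y/\Gamma|\lesssim\epsilon_n|Y|+Y^2+\tau.\tag{14}$$

The definition of $\widehat U$ gives $|m(\widehat t\,)|\le|m(0)|+\tau\le|Y|+2\tau$. By (13), $|\widehat t\,|\lesssim|\phi(\widehat t\,)|\le2|Y|+3\tau+\epsilon_n|\widehat t\,|$. This proves the first bound. Since $\widehat t$ is bounded, it also gives $\widehat t^{\,2}\lesssim Y^2+\tau$.

Next, $|m(t)-Y+\Gamma t|\lesssim\epsilon_n|t|+t^2+\tau$ for all admissible $t$. If $t^*=Y/\Gamma$ is admissible, apply this at $t^*$ and at $\widehat t$, and use $|m(\widehat t\,)|\le|m(t^*)|+\tau$. The second bound follows. If $t^*$ is not admissible, then $|Y|\gtrsim1$, so $|\widehat t-t^*|\lesssim1+|Y|\lesssim Y^2$. This proves (14).

*Step 3: averaging the matches.* Let $\omega_l$ be proportional to $\varpi_f(Z_l)/G_0(Z_l)$, with $\operatorname{av}_l\omega_l=1$. These weights are design-measurable and bounded. Put $\bar G(z)=\operatorname{av}_l\omega_lG_0(Z_l)\widehat U(z,Z_l)$. Then

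$$\widehat G=\frac{\bar G}{\operatorname{av}_i\bar G(Z_i)},\qquad\bar G(z)-G_0(z)=\operatorname{av}_l\omega_lG_0(Z_l)\,\widehat t(z,Z_l).$$

By (11), $E_XY^2\lesssim b^{2p}$ for every $(z,z')$. Since $p>5/2$, we also have

$$\operatorname{av}_l\omega_l\tau(Z_l)=o_p(b^p)+O_p(b^{2p-5/2})=o_p(b^p),$$

and this quantity does not depend on $z$. The first bound in (14) and Jensen's inequality now give $\int(\bar G-G_0)^2d\nu=O_p(b^{2p})$.

By the second bound in (14), the following expression approximates $\bar G-G_0$ to within $o_p(b^p)$ in $L^1(\nu)$:

$$\frac{\operatorname{av}_l\omega_lY(z,Z_l)}{D(z)}=\frac{S(1,z)}{D(z)}-\frac{\operatorname{av}_l\omega_lS(U_0(z,Z_l),Z_l)}{D(z)}+b^p\beta_1(z)+o_p(b^p).$$

The last term is uniform in $z$. By (12), the second term on the right is $o_p(b^p)$ in $L^1(\nu)$. Thus (9) holds for $\bar G$, with $\beta_1$ in place of $\beta_2$.

Further, $|S(U,Z_l)|\lesssim|S(1,Z_l)|+Q(Z_l)^{1/2}$, and the right side has average $O_p(b^{p-1})$ by (11). So (14) also gives the uniform bound of the proposition for $\bar G$.

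Finally, take $\nu$ to be the empirical measure of the $Z_i$. By (12) and $EG_0(Z)=1$,

$$\operatorname{av}_i\bar G(Z_i)=1+b^pE\beta_1(Z)+o_p(b^p).$$

Dividing $\bar G$ by this number proves all three assertions. ■

### 7.3 Expansion of $\widehat H$

Write

$$e_i=\widehat R_i-R(X_i),\qquad\psi_i=\psi(R(X_i)-\theta_n),\qquad\psi_i'=\psi'(R(X_i)-\theta_n),$$

and put $k_i=K_h(c-C_i)$ and $T=\operatorname{av}_ik_i\psi_i'N_{b_0}(X_i)$.

**PROPOSITION 2.** *Under A–D,*

$$\widehat m_3(\theta_n)=T+\psi'(0)f_C(c)\left[\frac{vH_\gamma(c)}{D(z)}S(1,z)+b^p\beta_{3G}\right]+o_p(\delta_H^{-1}),\tag{15}$$

$$\widehat H(\widehat c)-\theta_n=\frac{\widehat m_3(\theta_n)+o_p(n^{-1/2})}{\psi'(0)f_C(c)+o_p(1)}.\tag{16}$$

PROOF. *Step 1: the center.* Let $F$ be bounded with compact support, and let $g$ be continuous on $\Psi_X$. Substitute $x=((\gamma-ht_1)/G_0(z'),z',w-ht_{-1})$. Then D2 and dominated convergence give

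$$E\big[h^{-q}F((c-C_i)/h)\,g(X_i)\big]\to\int F\int\frac{(gf_X)(x_{z'})}{G_0(z')}\,dz'=f_C(c)E[g(X)\mid C=c]\int F.\tag{17}$$

The corresponding sample average has the same limit in probability, because its variance is $O(1/(nh^q))$.

It follows that $M_n(\theta)$ and its derivative converge, uniformly on compact sets, to $f_C(c)\psi(H_0(c)-\theta)$ and its derivative. Also $M_n(H_0(c))=o(h)$, by a first order expansion of $\psi(H_0(\cdot)-H_0(c))$, (17) and $\int tk(t)dt=0$. Hence $\theta_n$ exists and

$$\theta_n-H_0(c)=\frac{M_n(H_0(c))}{\psi'(0)f_C(c)+o(1)}=o(h).\tag{18}$$

*Step 2: the bandwidths.* We show that

$$b^p=o(h^2),\qquad b^{2p-r}\log n=o(h^2).\tag{19}$$

It suffices that $p(2p+q)$ and $(2p-r)(2p+q)$ both exceed $2(2p+r)$.

If $r\le q$, then $r\le p-2$. If $r>q$, C4 gives $\delta_G=o(nh^d)$, that is, $p/(2p+r)<(2p-r)/(2p+q)$. This implies $r^2<2p^2-p$. In either case $r\le2p-3$, and $r\le2p-4$ when $p\ge5$.

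Thus $2(2p+r)\le8p-6$. This is less than $p(2p+1)$ for $p\geq3$, less than $3(2p+1)$ for $p\le4$, and less than $4(2p+1)$ for all $p$. This proves (19).

*Step 3: the window.* We have $\widehat c-\widehat C_i=c-C_i+(\Delta_i,0)$, where

$$\Delta_i=v[\widehat G(z)-G_0(z)]-V_i[\widehat G(Z_i)-G_0(Z_i)].$$

Apply (8) conditionally on the design and use (10). This gives

$$E_X\max_iS(1,Z_i)^2\lesssim\frac{n\log n}{(nb^r)^2}\asymp b^{2p-r}\log n.$$

Since $b^{p-1}\le b^{p/2}=o(h)$, Proposition 1 and (19) yield $\max_i|\Delta_i|=o_p(h)$. Hence $k_i$ and $\widehat k_i=K_h(\widehat c-\widehat C_i)$ are both $O(I_i)$, where

$$I_i=h^{-q}1(|C_i-c|\le Lh).$$

The vectors $C_i$ and $(Z_i,C_i)$ have bounded densities. By C4, Lemma 1 applies to $C_i$ with sides $h$, to $(Z_i,C_i)$ with sides $(b,h)$, and to $X_i$ with sides $b_0$. The first application gives $\operatorname{av}_iI_i\lesssim1$. The second shows that (12) holds when $|g_l|\lesssim I_l$. The third, with (6) and (7), gives $E_XN_{b_0}(X_i)^2\lesssim1/(nb_0^d)=o(\delta_H^{-1})$.

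By C4, $e_i=N_{b_0}(X_i)+o_p(\delta_H^{-1})$ uniformly in $i$. Using (9) with a point mass and with $\nu$ proportional to the weights $I_i$, we obtain

$$\operatorname{av}_iI_i\Delta_i^2=O_p(b^{2p}),\qquad\operatorname{av}_iI_ie_i^2=o_p(\delta_H^{-1}).\tag{20}$$

We may assume that $\psi''$ is bounded. Otherwise, only $O(nh^q)$ errors $u_j$ enter the variables $N_{b_0}(X_i)$ with $I_i>0$, so (8) and the last clause of C4 give

$$E_X\max_{i:I_i>0}N_{b_0}(X_i)^2\lesssim\frac{nh^q\log n}{(nb_0^d)^2}\asymp\frac{h^{-2p}\log n}{(nb_0^d)^2}\to0.$$

All relevant arguments of $\psi$ then lie in a fixed compact set.

*Step 4: proof of (15).* Let $\dot k_i=\partial_1K_h(c-C_i)$. When $I_i>0$ we have $\psi_i=O(h)$. Taylor's theorem, applied to $K$ and to $\psi$, gives

$$\widehat k_i\psi(\widehat R_i-\theta_n)=k_i\psi_i+k_i\psi_i'e_i+\dot k_i\psi_i\Delta_i+O\big(I_i[\Delta_i^2/h+|\Delta_ie_i|/h+e_i^2]\big).$$

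The remainder is $O(I_i[\Delta_i^2/h^2+e_i^2])$, so its average is $o_p(\delta_H^{-1})$ by (19) and (20). The average of the first term has mean zero and variance $O(h^2/(nh^q))=o(\delta_H^{-2})$. The average of the second term is $T+o_p(\delta_H^{-1})$.

For the third term, put $g_i=\dot k_i\psi_i$. By (18), uniformly in $i$,

$$g_i=h^{-q}F((c-C_i)/h)+o(1)I_i,\qquad F(t)=-\psi'(0)\,\partial_1K(t)\,\nabla H_0(c)^\top t.$$

Integration by parts gives $\int F=\psi'(0)H_\gamma(c)$. Since $|g_i|\lesssim I_i$, (9) and (12) show that

$$\operatorname{av}_ig_i\Delta_i=v\left[\frac{S(1,z)}{D(z)}+b^p\beta_2(z)\right]\operatorname{av}_ig_i-b^p\operatorname{av}_ig_iV_i\beta_2(Z_i)+o_p(b^p).$$

Evaluating the two averages by (17) gives (15).

*Step 5: proof of (16).* We have $\operatorname{av}_i|\widehat k_i-k_i|=o_p(1)$ and $\operatorname{av}_iI_i(\widehat R_i-H_0(c))^2=o_p(1)$. So $\widehat m_3(H)$ and its derivative converge in probability, uniformly on compact sets, to $f_C(c)\psi(H_0(c)-H)$ and its derivative.

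The limit changes sign at $H_0(c)$. Hence $\widehat m_3$ has a zero in $\mathcal H$ with probability tending to one, and $\widehat m_3(\widehat H(\widehat c))=o_p(n^{-1/2})$. By D2, $\widehat H(\widehat c)$ is consistent. The mean value theorem gives (16). ■

### 7.4 Proof of Theorem 2

Both $S(1,z)$ and $T$ are double averages of the kind in Lemma 2. With $x'=(v',z',w')$, their kernels are

$$\ell_1(x',y)=1_A(v',w')\Lambda_b((v',z,w'),y),\qquad\ell_2(x',y)=K_h(c-C(x'))\,\psi'(R(x')-\theta_n)\,\Lambda_{b_0}(x',y).$$

By (7), the bounds in Lemma 2 are $O((nb^r)^{-1}(nb^q)^{-1})$ and $O((nh^q)^{-1}(nb_0^d)^{-1})$, respectively. Therefore

$$\sqrt{nb^r}\,S(1,z)=\sqrt{nb^r}\operatorname{av}_j\bar\ell_1(X_j)u_j+o_p(1),\qquad\sqrt{nh^q}\,T=\sqrt{nh^q}\operatorname{av}_j\bar\ell_2(X_j)u_j+o_p(1),\tag{21}$$

where

$$|\bar\ell_1(X_j)|\lesssim b^{-r}1(|Z_j-z|\le Lb),\qquad|\bar\ell_2(X_j)|\lesssim h^{-q}1(|C_j-c|\le Lh).\tag{22}$$

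At every Lebesgue point $(v',w')$ of $\pi/f_X(\cdot,z,\cdot)$, extended by zero,

$$b^r\bar\ell_1(v',z-bt,w')\to K^*(t)\,\frac{\pi(v',w')}{f_X(v',z,w')}.$$

Since $b_0=o(h)$ and $C(\cdot)$ is Lipschitz, whenever $x_{z'}$ is interior to $\Psi_X$,

$$h^q\bar\ell_2\Big(\frac{\gamma-ht_1}{G_0(z')},z',w-ht_{-1}\Big)\to\psi'(0)K(t)\int K^*.$$

By dominated convergence, using that $z$ is interior and D2, the variances of the two sums in (21) converge to

$$\int (K^*)^2\int\frac{\pi^2\sigma^2}{f_X}(v',z,w')\,dv'dw'\qquad\text{and}\qquad\psi'(0)^2\Big(\int K^*\Big)^2\int K^2\;f_C(c)E[\sigma^2(X)\mid C=c].$$

By (22) and the bounded density of $(Z_j,C_j)$, their covariance is $O(\sqrt{b^rh^q})\to0$. Also by (22), the sums of the $\kappa$th absolute moments of their terms are $O((nb^r)^{1-\kappa/2})$ and $O((nh^q)^{1-\kappa/2})$. Lyapunov's theorem shows that the two sums converge jointly to independent normal variables. The statements about the first sum use only A, B and D1.

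We have $nb^r=\lambda_G^r\delta_G^2$ and $nh^q=\lambda_H^qn^{2p/(2p+q)}$. Part (a) follows from (9) with $\nu$ the point mass at $z$. Part (b) follows from (15) and (16), because after multiplication by $\delta_H$ the term $S(1,z)$ vanishes if $r<q$ and the term $T$ vanishes if $r>q$.

For part (c), write

$$M_n(H_0(c))=\int K(t)\,f_C(c-ht)\,\psi\big(H_0(c-ht)-H_0(c)\big)\,dt.$$

A Taylor expansion of order $p$ and C2 show that this equals $h^p\psi'(0)f_C(c)\beta_{3H}(c)+o(h^p)$. By (18), $\theta_n=H_0(c)+h^p\beta_{3H}(c)+o(h^p)$. Since $\delta_Hh^p=O(1)$, part (c) follows from part (b). ■
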